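# A Short Convergence Proof for an Inertial Subgradient Extragradient Method on Hadamard Manifolds under a First-Order Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Oyewole and Reich on an inertial viscosity subgradient extragradient method for pseudomonotone, Lipschitz-type equilibrium problems on finite-dimensional Hadamard manifolds. The proof needs no auxiliary lemma on real sequences and no comparison triangles, and it removes their uniform bound on the contraction ratio. Like the original argument, it requires that the first subproblem be solved over the feasible set, that the half-space contain this set, and that the solution of the second subproblem satisfy a first-order optimality condition. The last requirement is automatic when the half-spaces are convex, for instance in constant curvature. Counterexamples show that the theorem is false if any one of the three requirements is omitted.

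## 1. Introduction

Equilibrium problems go back to Ky Fan's minimax inequality [1]. They include minimization problems, variational inequalities and Nash games [2]. Given a nonempty, closed and convex subset $K$ of an Hadamard manifold $M$ and a bifunction $g$, the problem is to find

$$x\in K\quad\text{such that}\quad g(x,u)\ge 0\quad\text{for all }u\in K. \tag{1}$$

Its study on Hadamard manifolds was begun by Colao et al. [3]. We write $S$ for its solution set.

Tran et al. [4] adapted the extragradient method to equilibrium problems, and Fan et al. [5] gave a version with adaptive step sizes on Hadamard manifolds. In the subgradient extragradient method of Censor et al. [6], the second subproblem is solved over a half-space. Oyewole and Reich [7] combined these ideas with inertia and with Moudafi's viscosity step [8], driven by a $\psi$-contraction $f$. Their main result [7, Theorem 1] asserts convergence to the point $p=P_Sf(p)$, provided that

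$$0<\kappa:=\sup\{\psi(d(x_n,q))/d(x_n,q): n\ge0,\ q\in S,\ x_n\ne q\}<1 .$$

Their proof uses several comparison triangles to reach a recursion $a_{n+1}\le(1-t_n)a_n+t_nb_n$, and then invokes a lemma of Saejung and Yotkaew [9], itself based on one of Maingé [10]. The shortest related argument we know is that of Khatibzadeh and Mohebbi [11, Theorem 2.3]. It is valid in all Hadamard spaces, but it treats constant $f$ without inertia, and it also invokes [9].

We instead examine the steps at which $d^2(x_n,p)$ fails to decrease by a fixed multiple of the viscosity parameter $\beta_n$. At this scale, one inequality shows both that limit points solve (1) and that they equal $p$. This has the following advantages:

(i) No lemma on real sequences is needed.

(ii) The viscosity step is handled by two standard inequalities between distances, without angles or comparison points.

(iii) No contraction factor is needed in the recursion, and the hypothesis on $\kappa$ is dropped.

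The statement printed in [7] cannot be proved word for word, because it is false. We prove it under three conditions that its original proof already uses, listed in Remark 1. Two of them only correct the description of the algorithm. The third is an optimality condition that [7] obtains by treating the half-space as convex. The function defining a half-space need not be affine [12], and half-spaces in $\mathbb H^2\times\mathbb R$ need not be convex [13, Example 4.11]. We show that on such a manifold the algorithm can actually diverge.

Several ingredients are known. Lemma 2 is the usual extragradient estimate; compare [4], [5, inequality (10)] and [7, Lemmas 6 and 7]. We use (3) as in [11]. Four-point inequalities [14] were applied to viscosity methods in [15], and the use of metric convexity to improve a contraction estimate goes back to Boyd and Wong [16]. Selecting the steps with little decrease is in the spirit of [9,10], and the closing divergent-series argument is familiar from subgradient methods.

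Section 2 recalls the geometric facts we need, and Section 3 contains the whole convergence proof. Section 4 lists cases in which the optimality condition is automatic. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, so its closed bounded sets are compact. Let $\gamma_{x,y}:[0,1]\to M$ be the geodesic from $x$ to $y$. We use the following textbook facts [17,18]. The distance to a point or to a closed convex set is a convex function, and

$$d^2(w,z)+d^2(z,u)-d^2(w,u)\le 2\langle \exp_z^{-1}w,\exp_z^{-1}u\rangle, \tag{2}$$

$$d^2(\gamma_{x,y}(t),u)\le(1-t)d^2(x,u)+t\,d^2(y,u)-t(1-t)d^2(x,y). \tag{3}$$

The nearest point projection $P_C$ onto a nonempty, closed and convex set $C$ is nonexpansive, and

$$d^2(x,P_Cx)+d^2(P_Cx,u)\le d^2(x,u)\qquad(u\in C). \tag{4}$$

If $m$ is the midpoint of $y$ and $u$, then $d^2(x,z)\le2d^2(x,m)+2d^2(z,m)$. Applying (3) to both terms gives

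$$d^2(x,z)+d^2(y,u)\le d^2(x,y)+d^2(y,z)+d^2(z,u)+d^2(u,x). \tag{5}$$

For a convex $h:M\to\mathbb R$, the subdifferential $\partial h(z)$ is the nonempty set of all $v\in T_zM$ such that $\langle v,\exp_z^{-1}u\rangle\le h(u)-h(z)$ for every $u\in M$. The standard optimality condition of convex programming reads as follows (see [18] for existence and [19] for the subdifferential sum rule).

**Proposition 1.** *Let $h:M\to\mathbb R$ be convex, $w\in M$, $\lambda>0$, and let $C$ be nonempty, closed and convex. Then $h+\frac1{2\lambda}d^2(w,\cdot)$ has a unique minimizer $z$ on $C$, and there is $v\in\partial h(z)$ such that, for all $u\in C$,*

$$\langle\exp_z^{-1}w-\lambda v,\exp_z^{-1}u\rangle\le0. \tag{6}$$

Whenever points $w,z,u$ and a vector $v\in\partial h(z)$ satisfy (6), inequality (2) and the definition of $\partial h$ give

$$d^2(w,z)+d^2(z,u)-d^2(w,u)\le2\lambda\,[h(u)-h(z)]. \tag{7}$$

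A mapping $f:M\to M$ is a *$\psi$-contraction* if $d(fx,fy)\le\psi(d(x,y))$ for all $x,y$, where $0\le\psi(s)<s$ for $s>0$. We do not need $\psi$ to be continuous or increasing.

As in [7], the bifunction $g:M\times M\to\mathbb R$ satisfies the following assumptions.

- **(A1)** $g(x,x)=0$ on $M$, and $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in K$.
- **(A2)** Each $g(\cdot,y)$ is upper semicontinuous.
- **(A3)** Each $g(x,\cdot)$ is convex. Its subdifferential at $y$ is denoted by $\partial_2g(x,y)$.
- **(A4)** There are $c_1,c_2>0$ with $g(x,z)-g(x,y)-g(y,z)\le c_1d^2(x,y)+c_2d^2(y,z)$ for all $x,y,z\in M$.

## 3. Main Result

In this section we assume (A1)–(A4), that $S\neq\emptyset$, and that $f$ is a $\psi$-contraction. The parameters $\beta_n\in(0,1)$, $\epsilon_n>0$ and $\delta_n\ge0$ satisfy

$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\epsilon_n/\beta_n\to0,\qquad\sum\delta_n<\infty. \tag{C}$$

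**Algorithm 1.** Choose $x_0,x_1\in K$, $\lambda_1>0$, $\theta>0$ and $\mu\in(0,1)$. For $n\ge1$, perform the following steps.

*Step 1.* Choose $\theta_n\in[0,\theta]$ with $\theta_nd(x_n,x_{n-1})\le\epsilon_n$, and put

$$w_n=\exp_{x_n}(\theta_n\exp_{x_n}^{-1}x_{n-1}),\qquad y_n=\arg\min_{u\in K}\Big\{g(w_n,u)+\tfrac1{2\lambda_n}d^2(w_n,u)\Big\}.$$

*Step 2.* Using Proposition 1, choose $v_n\in\partial_2g(w_n,y_n)$ so that $K$ is contained in

$$T_n=\{u\in M:\langle\exp_{y_n}^{-1}w_n-\lambda_nv_n,\exp_{y_n}^{-1}u\rangle\le0\}.$$

Take a closed set $C_n$ with $K\subset C_n\subset T_n$, and a point

$$z_n\in\arg\min_{u\in C_n}\Big\{g(y_n,u)+\tfrac1{2\lambda_n}d^2(w_n,u)\Big\}.$$

*Step 3.* Put $x_{n+1}=\gamma_{fx_n,z_n}(1-\beta_n)$. With

$$D_n=d^2(w_n,y_n)+d^2(y_n,z_n),\qquad E_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n),$$

set

$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n+\delta_n,\ \mu D_n/(2E_n)\},&E_n>0,\\ \lambda_n+\delta_n,&E_n\le0.\end{cases} \tag{8}$$

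The method of [7] is the case $C_n=T_n$. The optimality condition mentioned in the introduction is that some $v_n'\in\partial_2g(y_n,z_n)$ satisfies

$$\langle\exp_{z_n}^{-1}w_n-\lambda_nv_n',\exp_{z_n}^{-1}u\rangle\le0\qquad\text{for all }u\in K. \tag{O}$$

By Proposition 1, it holds whenever $C_n$ is convex.

**Remark 1.** The proof in [7] uses each of the following conditions. Section 5 shows that none can be omitted.

(a) The point $y_n$ is a minimizer over $K$. The displayed algorithm in [7] has $M$ here, but its analysis uses the normal cone of $K$.

(b) The subgradient $v_n$ is chosen so that $K\subset T_n$. This is the subgradient for which the inclusion is verified in [7].

(c) Condition (O) holds. It is asserted, even for all $u\in T_n$, in [7, inequality (10)].

**Remark 2.** Since the iterates may leave $K$, we take $f$ to be defined on $M$, as at the start of [7, Section 3]. A $\psi$-contraction of $K$ with increasing $\psi$ extends to $M$ as $f\circ P_K$. We omit the stopping test $y_n=w_n$, which by (7) detects a point of $S$, because the theorem concerns infinite runs.

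The first lemma identifies the limit and does not involve the algorithm.

**Lemma 1.** *The set $S$ is closed and convex. With $\ell=\psi(1)<1$,*

$$d(fx,fy)\le\ell\,d(x,y)+1\qquad(x,y\in M). \tag{9}$$

*There is a unique point $p$ with $p=P_Sf(p)$, and*

$$d^2(fq,p)-d^2(fq,q)-d^2(q,p)<0\qquad(q\in S,\ q\ne p). \tag{10}$$

*Proof.* By (A2), $S$ is closed. For convexity we use Minty's argument. By (A1), $S$ lies in the convex set $S'=\{x\in K:g(u,x)\le0\text{ for all }u\in K\}$. Conversely, if $x\in S'$, $u\in K$ and $u_t=\gamma_{x,u}(t)$, then $0=g(u_t,u_t)\le t\,g(u_t,u)$ by (A3). Dividing by $t$ and letting $t\downarrow0$ gives $g(x,u)\ge0$ by (A2). Hence $S=S'$.

To obtain (9), cut the geodesic from $x$ to $y$ into pieces of length $1$ and one shorter piece.

Let $Q=P_S\circ f$. By (9), the continuous function $d(x,Qx)$ tends to infinity at infinity, so it has a minimizer $p$. Since $Q$ strictly decreases positive distances, $Qp\ne p$ would give $d(Qp,Q^2p)<d(p,Qp)$. Thus $Qp=p$, and the same property gives uniqueness.

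Finally, for $q\in S$, inequalities (4) and (5) give

$$d^2(fp,p)+d^2(p,q)\le d^2(fp,q),$$

$$d^2(fq,p)+d^2(fp,q)\le d^2(p,q)+d^2(fq,q)+d^2(fq,fp)+d^2(fp,p).$$

Their sum is $d^2(fq,p)\le d^2(fq,q)+d^2(fq,fp)$, and $d(fq,fp)<d(q,p)$ if $q\ne p$. □

**Lemma 2.** *The step sizes converge to a positive limit. If (O) holds for all large $n$, then, with $\sigma=(1-\mu)/2$, for all large $n$ and all $u\in K$,*

$$d^2(z_n,u)+\sigma D_n\le d^2(w_n,u)+2\lambda_ng(y_n,u). \tag{11}$$

*Proof.* By (A4), $E_n\le LD_n$ with $L=\max\{c_1,c_2\}$, so (8) gives $\lambda_n\ge\min\{\lambda_1,\mu/(2L)\}$. The sequence $\lambda_n+\sum_{j\ge n}\delta_j$ is nonincreasing, so $\lambda_n$ has a positive limit. Since $2\lambda_{n+1}E_n\le\mu D_n$, it follows that $2\lambda_nE_n\le(1-\sigma)D_n$ for large $n$.

Apply (7) twice, first using $z_n\in T_n$ and then using (O):

$$D_n-d^2(w_n,z_n)\le2\lambda_n[g(w_n,z_n)-g(w_n,y_n)],$$

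$$d^2(w_n,z_n)+d^2(z_n,u)-d^2(w_n,u)\le2\lambda_n[g(y_n,u)-g(y_n,z_n)].$$

The right-hand sides add up to $2\lambda_nE_n+2\lambda_ng(y_n,u)$, which gives (11). □

**Theorem 1.** *Assume (A1)–(A4), (C) and $S\ne\emptyset$, and let $f$ be a $\psi$-contraction. Let $\{x_n\}$ be generated by Algorithm 1, and suppose that (O) holds for all large $n$, as it does when the sets $C_n$ are convex. Then $\{x_n\}$ converges to the unique point $p\in S$ with $p=P_Sf(p)$.*

*Proof.* We consider only large $n$, so that (11) holds and $d(w_n,x_n)\le\epsilon_n\le\beta_n$. By (A1), $g(y_n,p)\le0$. Hence (11) gives

$$d^2(z_n,p)+\sigma D_n\le(d(x_n,p)+\epsilon_n)^2. \tag{12}$$

By the convexity of the distance, (9) and (12),

$$d(x_{n+1},p)\le(1-(1-\ell)\beta_n)\,d(x_n,p)+\beta_n(2+d(fp,p))\le\max\Big\{d(x_n,p),\frac{2+d(fp,p)}{1-\ell}\Big\}.$$

So $\{x_n\}$, $\{z_n\}$ and $\{fx_n\}$ are bounded, and so are the sequences

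$$a_n=d^2(x_n,p),\qquad b_n=d^2(fx_n,p)-d^2(fx_n,z_n)-d^2(z_n,p).$$

By (3), $a_{n+1}\le d^2(z_n,p)+\beta_nb_n+\beta_n^2d^2(fx_n,z_n)$. Together with (12) and (C), this yields

$$a_{n+1}\le a_n-\sigma D_n+\beta_n(b_n+o(1)). \tag{13}$$

Fix $\eta>0$. We claim that there is $c>0$ such that

$$a_{n+1}\le\max\{\eta,\ a_n-c\beta_n\}\qquad\text{for all large }n. \tag{14}$$

Otherwise there are $n_1<n_2<\cdots$ with $a_{n_j+1}>\eta$ and $a_{n_j+1}>a_{n_j}-\beta_{n_j}/j$. Along these indices, (13) gives

$$0\le\sigma D_n\le\beta_n(b_n+o(1)).$$

Therefore $D_n\to0$ and $\liminf b_n\ge0$ along them. Pass to a further subsequence on which $x_n$ converges, say to $q$. Then $w_n$, $y_n$, $z_n$ and $x_{n+1}$ also tend to $q$, because $\epsilon_n$, $D_n$ and $\beta_n$ tend to $0$. In particular, $q\in K$ and $d^2(q,p)\ge\eta$. Passing to the limit in (11) and using (A2), we get $g(q,u)\ge0$ for all $u\in K$. Thus $q\in S\setminus\{p\}$, and (10) says that $\lim b_n<0$. This contradiction proves (14).

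Since $\sum\beta_n=\infty$, (14) forces $a_n\le\eta$ for some large $n$, and then for all later $n$. As $\eta$ was arbitrary, $x_n\to p$. □

## 4. Applications

We keep the standing assumptions of Section 3, but do not assume (O).

### 4.1. Convex Subproblems

**Corollary 1.** *Algorithm 1 converges to $p=P_Sf(p)$ in each of the following cases:*

*(i) $C_n=T_n$, and $M$ has constant curvature, or $\dim M\le2$, or $K=M$;*

*(ii) $M$ is arbitrary and every $C_n$ is convex, for example $C_n=K$.*

*Proof.* It suffices to show that $T_n$ is convex in case (i). This is clear if $T_n=M$, which includes the case $K=M$. Otherwise the boundary of $T_n$ is the image under $\exp_{y_n}$ of a linear hyperplane. In constant curvature, and in dimension at most two, this is a complete totally geodesic hypersurface. A geodesic meeting it twice lies in it, so $T_n$ is convex. □

The convexity of half-spaces in constant curvature is known; see [20]. Case (i) covers the flat and hyperbolic model spaces listed in [7].

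### 4.2. Convex Minimization

**Corollary 2.** *Let $g(x,y)=h(y)-h(x)$, where $h:M\to\mathbb R$ is convex and attains its minimum on $K$. Then Algorithm 1 with $C_n=T_n$ converges to $p=P_Sf(p)$ on every Hadamard manifold $M$.*

*Proof.* The functions $g(w_n,\cdot)$ and $g(y_n,\cdot)$ differ by a constant. By (7), $y_n$ is therefore the unique solution of the second subproblem. Hence (O) holds with $v_n'=v_n$. □

## 5. Counterexamples

The three examples correspond to conditions (a), (b) and (c) of Remark 1. In each of them $C_n=T_n$, and $f$ is constant with value in $K$. Taking $\psi(s)=s/2$, the hypothesis of [7] on $\kappa$ is satisfied as well.

**Example 1.** Let $M=\mathbb R$, $K=[1,2]$, $g(x,u)=u^2-x^2$ and $f\equiv1$. If $y_n$ is a minimizer over $M$, then the iteration is Algorithm 1 for the feasible set $\mathbb R$. By Theorem 1, it converges to $0\notin K$.

**Example 2.** Let $M=\mathbb R$, $K=[-1,1]$, $f\equiv0$ and

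$$g(x,u)=3x(u-x)+2d(u,K)-2d(x,K).$$

Then (A1)–(A4) hold and $S=\{0\}$. Take $x_1=-1$, $\lambda_1=1$, $\theta_n=\delta_n=0$ and $\beta_n=1/(n+1)$. If $\lambda_n=1$ and $x_n\in[-1,-\frac12]$, then $y_n=1$. The subgradient $v_n=3x_n+2$ gives $T_n=[1,\infty)\not\supset K$. Then $z_n=1$, $E_n=0$, $\lambda_{n+1}=1$ and $x_{n+1}\in[\frac12,1]$. By symmetry, the sequence can alternate between these two intervals forever, although each $T_n$ is convex and $z_n$ satisfies (6) on $T_n$.

**Example 3.** *On the product of a hyperbolic plane and a line, there are data satisfying the standing assumptions of Section 3 for which Algorithm 1 with $C_n=T_n$ diverges. The subgradients $v_n$ are unique, and divergence occurs for every choice of the minimizers $z_n$.*

*The manifold.* For $\nu\ge0$, equip $\mathbb R^3=\{(s,r,t)\}$ with the metric

$$\cosh^2(\nu r)\,ds^2+dr^2+dt^2.$$

For $\nu=0$ this is Euclidean space. For $\nu>0$ it is the product of the plane of curvature $-\nu^2$ and a line. Its distance is at least the Euclidean one, and $d^2$, $\exp$ and $\exp^{-1}$ depend smoothly on $\nu$ and on their arguments. Put

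$$o=(0,0,0),\quad y^\pm=(\pm2,0,0),\quad z^\pm=(\pm2,1,1),\quad w^0=(6,0,0).$$

Let $K$ be the segment from $y^-$ to $y^+$, let $\xi$ be the tangent vector $(0,-1,1)$ at $y^\pm$, and put

$$T^\pm=\{u:\langle\xi,\exp_{y^\pm}^{-1}u\rangle\le0\},\qquad h(s,r,t)=|r|-t.$$

The function $h$ is convex and Lipschitz, since $|r|$ is the distance to the convex set $\{r=0\}$ and $t$ is affine along geodesics.

Let $\nu>0$, and let $(\rho,\alpha)$ be geodesic polar coordinates of $(s,r)$ about $(\pm2,0)$, with $\alpha$ measured from the $s$-axis. Then $T^\pm=\{t\le\rho\sin\alpha\}$, and the hyperbolic law of sines gives $\sinh(\nu r)=\sinh(\nu\rho)\sin\alpha$. By the strict convexity of $\sinh$ on $[0,\infty)$, we have $\rho\sin\alpha\le|r|$, with equality exactly when $r=0$ or $\sin\alpha=1$. Consequently, $h\ge0$ on $T^\pm$, and its zero set in $T^\pm$ is

$$Z^\pm=\{(s,0,0):s\in\mathbb R\}\cup\{(\pm2,t,t):t\ge0\}.$$

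This nonconvex set is the union of the $s$-axis and a geodesic ray.

*Three model steps.* Let $(\bar w,y,z)$ be one of the triples

$$(w^0,y^+,z^+),\qquad(z^-,y^+,z^+),\qquad(z^+,y^-,z^-),$$

and let $T$ and $Z$ carry the same sign as $y$. For $u=(s,r,t)$, define

$$F(u)=\tfrac18d^2(o,u)+\tfrac{15}2|t-1|,\qquad\Phi_w=F+\tfrac12d^2(w,\cdot),\qquad m_y(w)=\exp_y(4\xi-4\exp_y^{-1}w),$$

$$E(w,u)=\tfrac18\big[d^2(m_y(w),u)-d^2(m_y(w),y)\big]+F(y)-F(u),\qquad D(w,u)=d^2(w,y)+d^2(y,u).$$

On the ray in $Z$ we have $\Phi_w=\frac{15}2|t-1|+\phi_w(t)$, with $\phi_w$ smooth and convex. Hence $z$ is the unique minimizer on the ray if $|\phi_w'(1)|<\frac{15}2$. For $\nu=0$, direct computation gives the following values.

| $\bar w$ | $\Phi_{\bar w}(z)$ | minimum of $\Phi_{\bar w}$ on the $s$-axis | $\phi_{\bar w}'(1)$ | $2E(\bar w,z)$ | $D(\bar w,z)$ |
|---|---|---|---|---|---|
| $w^0$ | 9.75 | 11.1 | 2.5 | 15 | 18 |
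| $z^\pm$ | 8.75 | 8.9 | 0.5 | 19 | 20 |

Take $\mu=0.99$. By continuity, we can fix a small $\nu>0$ and then a small $\tau>0$ such that the three closed balls $B(\bar w,\tau)$ are disjoint from each other and from $K$, and such that, for all $w\in B(\bar w,\tau)$:

(I) $z$ is the unique minimizer of $\Phi_w$ on $Z$;

(II) $2E(w,u)<\mu D(w,u)$ for all $u\in B(z,\tau)$.

For $N>0$, the function $\Phi_w+Nh$ is coercive on the closed set $T$, so it attains its minimum there. Fix $N$ so large that, for all three triples:

(III) for $w\in B(\bar w,\tau)$, every minimizer of $\Phi_w+Nh$ on $T$ lies in $B(z,\tau/2)$.

To see that this is possible, note that such a minimizer $u$ satisfies $\Phi_w(u)+Nh(u)\le\Phi_w(z)$ and $h(u)\ge0$. The pairs $(w,u)$ therefore stay in a compact set. Any limit pair as $N\to\infty$ has $u\in Z$ and $\Phi_w(u)\le\Phi_w(z)$, so $u=z$ by (I).

*The bifunction.* Using cut-off functions in $\mathbb R^3$, choose smooth maps $m:M\to M$ and $\chi:M\to[0,1]$ as follows. On $K$ and outside a compact set, $m=o$ and $\chi=1$. On each ball $B(\bar w,\tau)$, $m=m_y$ and $\chi=0$. Both maps are Lipschitz. For $u=(s,r,t)$, put

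$$H(x,u)=\tfrac18d^2(m(x),u)+\chi(x)\big[\tfrac{15}2|t-1|+Nh(u)\big],\qquad g(x,u)=H(x,u)-H(x,x).$$

Conditions (A2) and (A3) are clear. On $K\times K$ we have $g(x,u)=\frac18[d^2(o,u)-d^2(o,x)]$, so (A1) holds and $S=\{o\}$.

For (A4), the gradient of $d^2(m(x),\cdot)-d^2(m(x'),\cdot)$ at $u$ is $2[\exp_u^{-1}m(x')-\exp_u^{-1}m(x)]$. By (2), its norm is at most $2d(m(x),m(x'))$. Hence $H(x,\cdot)-H(x',\cdot)$ has Lipschitz constant at most $A\,d(x,x')$, for some constant $A$. It follows that

$$g(x,u)-g(x,x')-g(x',u)\le A\,d(x,x')\,d(x',u),$$

which implies (A4).

*The iteration.* Take $f\equiv o$, $x_0=y^+$, $x_1=o$, $\lambda_1=1$, $\delta_n=0$ and $\epsilon_n=6/n^2$. Let $\theta=\theta_1=3$, and $\theta_n=0$ for $n\ge2$. Let $\beta_n=\beta/n$, where $\beta>0$ and $\beta\,(d(o,z^\pm)+\tau)\le\tau/2$. Then $w_1=w^0$, and $w_n=x_n$ for $n\ge2$.

Suppose that $\lambda_n=1$ and $w_n\in B(\bar w,\tau)$. The function $g(w_n,\cdot)$ is smooth, with gradient $\exp_y^{-1}w_n-\xi$ at $y$. Since $\xi$ is orthogonal to $K$, (7) shows that $y_n=y$, and so $T_n=T$. As $g(y,\cdot)=F+Nh-F(y)$, property (III) gives $z_n\in B(z,\tau/2)$, and hence $x_{n+1}\in B(z,\tau)$. By (II),

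$$2E_n=2E(w_n,z_n)-2Nh(z_n)<\mu D_n,$$

so $\lambda_{n+1}=1$.

By induction, the points $x_2,x_3,\dots$ lie alternately in $B(z^+,\tau)$ and $B(z^-,\tau)$, and $y_n\ne w_n$ for all $n$. The sequence diverges and has no cluster point in $K$. □

## 6. Conclusions

Under the conditions used in its original proof, the theorem of Oyewole and Reich follows from the one-step estimate (11), the geometric inequality (10) and one compactness argument at the scale $\beta_n$. The hypothesis on $\kappa$ is unnecessary. The optimality condition (O) is automatic when the second subproblem is convex, but it cannot be omitted on general Hadamard manifolds.
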